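# On the Universality of Two-Sided Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions of the singular values of a large matrix are usually estimated from a bilinear sketch $SAT$, although a sketch may use arbitrary linear measurements of the entries. We show that this freedom gains essentially nothing. From a two-sided Gaussian sketch of $A$ with $k\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ entries we sample a surrogate matrix. No $k$ linear measurements can distinguish it from a matrix whose singular values are those of $A$ up to factors $1\pm\varepsilon$ and a polynomially small additive error. Thus one bilinear sketch simulates every linear sketch for every singular value problem, provided the simulated sketch accepts matrices of side $O(n/\varepsilon^2)$. For orthogonally invariant norms it also simulates every one-pass turnstile algorithm, losing only $1+O(\varepsilon)$ in the approximation ratio. The main step determines what linear measurements can learn about a random matrix with prescribed spectrum and large stable rank.

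## 1. Introduction

**Sketching Singular Values**

A *general linear sketch* of a matrix $A$ stores $k$ linear functionals of its entries, drawn without seeing $A$. A *bilinear sketch* stores $SAT$. Li, Nguyễn and Woodruff [11] studied both models and obtained different lower bounds for them. Bilinear sketches underlie the algorithms for large eigenvalues [1], even Schatten norms [11] and coarse estimates of the nuclear norm [14]. Lower bounds against general sketches have been proved one problem at a time. Li and Woodruff [13] treated the operator norm and even Schatten norms, and Yang [16] recently treated the other Schatten norms at fixed accuracy.

**Question 1:** *Is there a problem about singular values for which general linear sketches are substantially smaller than bilinear ones?*

Błasiok et al. [2], addressing the universal sketching problem (Problem 30 at sublinear.info), found one sketch that is nearly optimal for all symmetric norms of a vector. Their overhead is $\mathrm{poly}(\varepsilon^{-1}\log n)$. Matrix norms are generally not symmetric in the entries, so that algorithm does not apply to them.

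**Question 2:** *Is there a universal sketch for matrix norms, competitive with all streaming algorithms at essentially the same approximation ratio?*

We start from an idea of Georgiev, Franken, Mukherjee and Arvanitidis [6]. They sample neural network layers with controlled singular values and Haar singular vectors. Using a central limit theorem for the orthogonal group [3], they argue that a linear functional of such a layer remembers only the product of the stable rank and the squared spectral norm. We examine this loss of information for $k$ functionals at once, with $k$ almost as large as the square of the stable rank. The measurements need no longer be Gaussian, but they remember only logarithmically many power sums of the spectrum.

**In this work** we answer both questions, subject to a padding of the dimension. For Question 1:

- We sample a rotation-invariant surrogate of $A$ from its two-sided Gaussian sketch (Section 3).
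- We prove that the surrogate fools all $k$-dimensional linear sketches (Theorem 4.1).
- Hence the answer is no for every problem that tolerates small perturbations of the singular values (Corollary 5.1).

For Question 2:

- The same sketch competes with every linear sketch and every one-pass turnstile algorithm, for all orthogonally invariant norms and all approximation ratios (Corollaries 5.2 and 5.3).

**Earlier methods and remaining questions**

The closest work is [16]. It combines moment matching, random singular vectors, Gaussian smoothing, Fisher information and the Steinitz lemma to compare specially constructed spectra when $k$ is nearly $n^2$. We use the same ingredients. A simulation theorem, however, must compare arbitrary spectra, for every $k$, with almost no added noise. This is made possible by Proposition 4.3, which shows that a matrix of large stable rank supplies its own smoothing.

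Our spectral estimator inverts the Marchenko–Pastur equation, as in [5, 15]. The passage from streams to sketches originates in [12]. Our proof of it adapts the Fourier method of [9], which was developed for polynomial-length streams in [10]. We claim no novelty for these two techniques.

The result has limits. For inputs of rank $n$, the simulated algorithm must work on matrices of side $N=O(n/\varepsilon^2)$, and we do not know whether $N=n$ suffices. The Gaussian sketch is measured in real numbers, and we do not bound the decoding time. Promises that are not about singular values, such as positive semidefiniteness, are not covered.

## 2. Background

Singular values are listed in decreasing order and extended by zeros. A matrix $A'$ is **$(\varepsilon,\eta)$-close** to $A$ if
$$|\sigma_i(A')-\sigma_i(A)|\le\varepsilon\sigma_i(A)+\eta\sigma_1(A)\qquad\text{for all }i.$$
The **two-sided Gaussian sketch** of $A$ is the $M\times M$ matrix $B=GAH^{\top}/M$, where $G$ and $H$ have independent standard Gaussian entries.

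A **spectrum** is a nonincreasing vector $b\ge0$ of squared singular values. Its **clipped stable rank** at level $\theta>0$ is
$$r_\theta(b)=\sum_i\min(b_i/\theta,1).$$
For $\theta\le b_1$, this is the stable rank after capping the singular values at $\sqrt\theta$. We also set
$$T_b(z)=\sum_i\frac{zb_i}{1+zb_i}.$$

Fix $n\ge2$, $k\ge1$ and $\varepsilon,\eta\in(0,1/10]$. Put
$$N=\lceil10^4n/\varepsilon^2\rceil,\qquad t=\lceil C_1\log(n/(\varepsilon\eta))\rceil,\qquad m=10^6t^2\sqrt k.$$
The absolute constant $C_1$ is chosen so that $2^{-t/2}\le10^{-6}\eta^2/(tN^2)$. Other absolute constants are denoted by $C$. A linear map on $\mathbb R^{N\times N}$ has rank at most $N^2$, so we assume $k\le N^2$.

Two spectra $b,\hat b\in\mathbb R^n$ **match at level $\theta$** if $b_i=\hat b_i$ whenever either exceeds $\theta$, and
$$\Big|\sum_i(b_i^j-\hat b_i^{\,j})\Big|\le\theta^j\qquad(1\le j\le t).$$

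Besides Gaussian integration by parts and the Gaussian Poincaré inequality, we use the following facts. Here $G$ is an $a\times h$ standard Gaussian matrix.

- **(F1)** If $a\ge h$, its singular values lie within $\sqrt h+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ [4].
- **(F2)** For fixed $D$, $\mathbb E\|GD\|^4\le C(\sqrt a\|D\|+\|D\|_F)^4$. If $a\ge h+2$, then $\mathbb E\operatorname{tr}(G^\top G)^{-1}=h/(a-h-1)$. See [8, Section 10]; the first bound combines the expectation bound there with Gaussian concentration.
- **(F3)** Vectors of norm at most $1$ with sum zero, in a $t$-dimensional normed space, can be ordered so that all partial sums have norm at most $t$ [7].

## 3. Random matrices with a given spectrum

For a spectrum $b\in\mathbb R^n$ and $\nu>0$, define
$$X(b,\nu)=\frac1N\Big(\sum_{i=1}^n\sqrt{b_i}\,u_iv_i^\top+\sqrt\nu\,Z\Big),$$
where $u_i,v_i\in\mathbb R^N$ and $Z\in\mathbb R^{N\times N}$ are independent and standard Gaussian. Like the model of [6], this law is invariant under left and right rotations. By (F1), with probability at least $0.999$,
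$$\big|\sigma_i(X(b,\nu))-\sqrt{b_i}\big|\le\tfrac\varepsilon4\sqrt{b_i}+3\sqrt{\nu/N}\qquad\text{for all }i.\tag{1}$$

### 3.1. Sampling a surrogate from the sketch

Let $\gamma=\varepsilon/10$, and let $q$ be the least odd integer with $q\ge t/\gamma$. The *grid* is $e^{\gamma\mathbb Z}$. The *test points* of a grid point $\tau$ are the $q$ numbers $-1/(\omega\tau)$ with $\omega^q=-1$. One of them is $1/\tau$.

Let $s$ be the spectrum of $B$. For a test point $z$, consider
$$\Phi(y)=T_s\big(z(1-y/M)^{-2}\big)\qquad\text{on the disc }|y|\le M/(10q).$$
If $\Phi$ is a $\frac12$-Lipschitz map of the disc into itself, let $\hat T(z)$ be its fixed point. Otherwise put $\hat T(z)=0$.

> **Algorithm 1.** *Input:* $B$. If $B=0$, return $0$.
>
> 1. Set $\nu=\eta^2\|B\|_F^2$. Let $\tau_+$ be the least grid point that is at least $8\|B\|_F^2$.
> 2. Scan the grid downwards from $\tau_+$. Stop at the first point $\tau_*$ with $\operatorname{Re}\hat T(1/\tau_*)\ge5m$ or $\tau_*\le\nu/(2m)$.
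> 3. Take the lexicographically first spectrum $\hat b\in[0,\tau_+/4]^n$ with $|T_{\hat b}(z)-\hat T(z)|\le0.01$ at all test points of all grid points in $[\tau_*/4,\tau_+]$. If there is none, take $\hat b=0$.
> 4. Return a fresh sample $\hat A=X(\hat b,\nu)$.

The vector $\hat b$ may be far from the true spectrum. We only need it to match a small perturbation of that spectrum.

**Proposition 3.1 (Supplementary, Section 9).** *Let $A$ have any size, rank at most $n$, and spectrum $b\ne0$. Suppose*
$$M\ge C\sqrt k\,\varepsilon^{-10}\log^{12}(n/(\varepsilon\eta)).\tag{2}$$
*With probability at least $0.995$, we have $\frac12\le\|B\|_F^2/\|A\|_F^2\le2$, and there is a spectrum $b'\in\mathbb R^n$ such that, with $\theta=2\tau_*$:*

1. *$e^{-4\gamma}b_i\le b'_i\le e^{4\gamma}b_i$ for all $i$;*
2. *$b'$ and $\hat b$ match at level $\theta$;*
3. *$\nu\ge2^{-t/2}\theta$, and either $\nu\ge m\theta$ or $r_\theta(b')\ge m$.*

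## 4. Linear measurements of the random model

**Theorem 4.1 (Universality).** *Assume (2). Let $A$ be a real matrix of rank at most $n$, and let $\hat A$ be sampled from its sketch $B$ by Algorithm 1. There is a random $N\times N$ matrix $A'$, jointly distributed with $B$, such that:*

1. *$A'$ is $(\varepsilon,\eta)$-close to $A$ with probability at least $0.99$.*
2. *Conditionally on $B$, every linear map $L:\mathbb R^{N\times N}\to\mathbb R^k$ satisfies $d_{TV}(L\hat A,LA')\le0.01$.*

Neither the sketch nor the sampler depends on $L$. The main step is a comparison of two spectra.

**Proposition 4.2 (Matching spectra, Supplementary, Section 8).** *Let $b,\hat b$ match at level $\theta$. Suppose $\nu\ge2^{-t/2}\theta$, and either $\nu\ge m\theta$ or $r_\theta(b)\ge m$. Then for every linear $L:\mathbb R^{N\times N}\to\mathbb R^k$,*
$$d_{TV}\big(LX(b,\nu),\,LX(\hat b,\nu)\big)\le0.002.$$

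When $\nu$ is tiny, the smoothness needed for this comparison must come from the matrix itself. Let $\mathcal E\subset\mathbb R^{N\times N}$ be a subspace of dimension at most $k$, with orthogonal projection $\Pi$. A **score** of a random $Y\in\mathcal E$ is a square-integrable random $\rho\in\mathcal E$, on the same probability space, such that
$$\mathbb E\big[\rho\,e^{\mathrm i\langle\xi,Y\rangle}\big]=\mathrm i\xi\,\mathbb Ee^{\mathrm i\langle\xi,Y\rangle}\qquad(\xi\in\mathcal E).$$
Taking $\xi=0$ shows that $\mathbb E\rho=0$. The **size** of $\rho$ is the Hilbert–Schmidt norm of its covariance operator on $\mathcal E$.

**Proposition 4.3 (Smoothing by stable rank, Supplementary, Section 7).** *Let $Y$ have a score $\rho$ of size $h$, with $(Y,\rho)$ independent of the vectors $u_i,v_i$ below. Let $I_1,I_2$ be disjoint index sets, each satisfying $\sum_{i\in I_l}\min(b_i,1)\ge\beta>0$. Then*
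$$Y+\Pi\sum_{i\in I_1\cup I_2}\sqrt{b_i}\,u_iv_i^\top$$
*has a score of size at most $(\sqrt k/\beta)(1+2h)$. This score is a function of $\rho$ and these vectors.*

*Proof of Theorem 4.1.* The case $A=0$ is trivial. On the event of Proposition 3.1 put $A'=X(b',\nu)$, and otherwise put $A'=\hat A$. Part 2 follows from Proposition 4.2. On that event $\nu\le2\eta^2n\sigma_1(A)^2$, so $3\sqrt{\nu/N}\le\eta\sigma_1(A)$. Also $\sqrt{b_i'}$ is within a factor $e^{\varepsilon/5}$ of $\sigma_i(A)$. Part 1 now follows from (1). ∎

## 5. Effects on sketching and streaming

A **spectral problem** assigns a set of acceptable answers to each sequence of singular values. Promise problems are included by accepting every answer outside the promise. Examples are estimating the stable rank, the SVD entropy, a regularized log-determinant, or the number of singular values above a threshold. All answer sets below are assumed measurable, and $M$ satisfies (2).

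**Corollary 5.1.** *Suppose a randomized linear sketch of dimension $k$ solves a spectral problem on each $N\times N$ matrix with probability at least $3/4$. Then there is a decoder for $B$ with the following property. For each $A$ of rank at most $n$, with probability at least $2/3$, its answer is acceptable for some matrix $(\varepsilon,\eta)$-close to $A$.*

*Proof.* Run the given sketch and its decoder on $\hat A$. On $A'$ they would return such an answer with probability at least $0.74$. Replacing $A'$ by $\hat A$ changes this probability by at most $0.01$. ∎

Let $\mathcal N$ be a norm on $\mathbb R^{N\times N}$ that is invariant under left and right orthogonal multiplication. It is a monotone symmetric norm of the singular values, so it is defined on every matrix of rank at most $n$. A *$D$-approximation* is a number in $[\mathcal N(A),D\mathcal N(A)]$.

**Corollary 5.2.** *Suppose a linear sketch of dimension $k$ gives a $D$-approximation of $\mathcal N$ on $N\times N$ matrices with probability at least $3/4$. Take $\eta=\varepsilon/N$. Then $B$ gives a $(1+5\varepsilon)D$-approximation on matrices of rank at most $n$, with probability at least $2/3$.*

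*Proof.* Write $E_{11}$ for a matrix unit. Since $\mathcal N(A)\ge\sigma_1(A)\mathcal N(E_{11})$, closeness gives
$$|\mathcal N(A')-\mathcal N(A)|\le\varepsilon\mathcal N(A)+\eta N\sigma_1(A)\mathcal N(E_{11})\le2\varepsilon\mathcal N(A).$$
Divide the answer of Corollary 5.1 by $1-2\varepsilon$. ∎

A *one-pass turnstile algorithm* receives additive integer updates to the entries and keeps $S$ bits between updates. Random bits are free. We require correctness only on streams of at most $N^6$ updates in which all updates and intermediate entries have absolute value at most $N^{10}$.

**Corollary 5.3 (Supplementary, Section 10).** *Suppose such an algorithm, with $1\le S\le N^2$, gives a $D$-approximation of $\mathcal N$ with probability at least $3/4$. Take $k=\min(24S,N^2)$ and $\eta=\varepsilon/N$. Then $B$ gives a $(1+9\varepsilon)D$-approximation on real matrices of rank at most $n$, with probability at least $2/3$.*

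Read in reverse, these corollaries turn lower bounds for one explicit random matrix into lower bounds for all sketches and streaming algorithms.

**Remark 5.4.** A polynomial overhead in $1/\varepsilon$ is necessary for this sketch. With $k=O(\varepsilon^{-2})$ independent Gaussian measurements one gets a $(1+\varepsilon)$-approximation of the Frobenius norm. On rank-one inputs, $B$ has the law of $\sigma gh^\top/M$ with $g,h$ standard Gaussian in $\mathbb R^M$. The laws of $g$ and $(1+10\varepsilon)g$ have relative entropy $O(M\varepsilon^2)$. Distinguishing $\sigma=1$ from $\sigma=1+10\varepsilon$ therefore needs $M^2=\Omega(\varepsilon^{-4})$.

## 6. Conclusions

Below the level where the clipped stable rank reaches about $\sqrt k$, any $k$ linear measurements of our random model depend essentially only on a few power sums. A two-sided Gaussian sketch of slightly larger size recovers those power sums and the singular values above that level, for a small perturbation of the input. This is enough to simulate every other linear sketch. The supplementary sections below contain the remaining proofs.

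## 7. Smoothing by stable rank

*Proof of Proposition 4.3.* Discard indices with $b_i=0$. On each $I_l$ take weights $w_i$ proportional to $\min(b_i,1)$ and summing to $1$. Then
$$\sum_{i\in I_l}w_i^2\le1/\beta,\qquad\sum_{i\in I_l}w_i^2/b_i\le1/\beta.$$
Put $V=\sum_{I_1}w_iv_iv_i^\top$ and $U=\sum_{I_2}w_iu_iu_i^\top$.

Let $J$ be the covariance operator of $\rho$. Choose orthonormal bases for rows and columns in which the $N\times N$ matrices $\mathbb E\rho\rho^\top$ and $\mathbb E\rho^\top\rho$ are diagonal, with entries $\lambda_x$ and $\mu_y$. Both have trace $\operatorname{tr}J\le\sqrt k\,h$.

Split each $K\in\mathcal E$ as $K_1+K_2$, where $K_1$ keeps the entries $(x,y)$ with $\lambda_x\le\mu_y$ and $K_2$ keeps the others. Define $\rho'\in\mathcal E$ by
$$\langle\rho',K\rangle=\sum_{I_1}\frac{w_i}{\sqrt{b_i}}u_i^\top K_1v_i+\sum_{I_2}\frac{w_i}{\sqrt{b_i}}u_i^\top K_2v_i+\langle\rho,K_1(I-V)\rangle+\langle\rho,(I-U)K_2\rangle.$$

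Let $Y'$ be the new random matrix. Multiply this identity by $e^{\mathrm i\langle\xi,Y'\rangle}$ and take expectations. Integrating by parts in $u_i$ replaces the first sum by $\mathrm i\langle\xi,K_1V\rangle$. Integrating by parts in $v_i$ replaces the second by $\mathrm i\langle\xi,UK_2\rangle$. In the last two terms, independence and the score identity replace $\rho$ by $\mathrm i\xi$. The total is $\mathrm i\langle\xi,K\rangle$, so $\rho'$ is a score of $Y'$.

The four terms are centered and uncorrelated, because $I_1$ and $I_2$ are disjoint and $\rho$ is centered and independent of the vectors. The first two have total variance at most $\|K\|_F^2/\beta$. Since $\operatorname{Var}(v^\top Rv)\le2\|R\|_F^2$ for standard Gaussian $v$, the third has variance at most
$$\frac2\beta\,\mathbb E\|\rho^\top K_1\|_F^2=\frac2\beta\sum_{x,y}\lambda_x(K_1)_{xy}^2.$$
The fourth satisfies the same bound with $\mu_y$ and $K_2$. Hence
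$$\mathbb E\langle\rho',K\rangle^2\le\frac1\beta\|K\|_F^2+\frac2\beta\sum_{x,y}\min(\lambda_x,\mu_y)K_{xy}^2.$$

The identity on $\mathcal E$ has Hilbert–Schmidt norm at most $\sqrt k$, and
$$\sum_{x,y}\min(\lambda_x,\mu_y)^2\le\sum_{x,y}\lambda_x\mu_y=(\operatorname{tr}J)^2\le kh^2.$$
The Hilbert–Schmidt norm is monotone on positive operators and does not increase under compression to $\mathcal E$. The bound follows. ∎

## 8. Comparison of matching spectra

*Proof of Proposition 4.2.* Rescale so that $\theta=1$, and drop the factor $1/N$. We may take $L=\Pi$, the projection onto $\mathcal E=(\ker L)^\perp$. Put $\kappa=10^{-3}$.

For a nonincreasing sequence in $[0,1]$, the sum over odd indices exceeds half the total by a number in $[0,\frac12]$. Apply this to $\min(b_i,1)^j$ and $\min(\hat b_i,1)^j$. On each parity class,
$$\Big|\sum_i(\hat b_i^{\,j}-b_i^j)\Big|\le1\qquad(1\le j\le t).\tag{3}$$
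Call $\min(b_i,1)$ the *mass* of an entry. If $r_1(b)\ge m$, the even entries of $b$ have total mass at least $(m-1)/2$, and so do the odd entries of $\hat b$.

We first change the odd entries from $b$ to $\hat b$, and then the even entries. In either phase, let $W$ be the projection of the noise plus the terms of the other parity. It suffices to show that each phase costs at most $\kappa$ in total variation.

**Step 1: independent scores.** We claim that $W$ is a sum of independent terms, $2t+2$ of which have scores of size at most $\kappa$.

Split the noise into $2t+2$ independent Gaussian parts of equal variance. Each part, divided by its variance, is a score for itself. Its size is at most $h_0=(2t+2)\sqrt k/\nu$. If $\nu\ge m$, then $h_0\le\kappa$ and the claim holds.

Otherwise put $\beta=4\sqrt k/\kappa$. The available mass is at least $(m-1)/2\ge12t^2\beta$. We can therefore greedily form $2t(2t+2)$ disjoint groups of indices, each of mass in $[\beta,\beta+1)$. Give $2t$ groups to each noise part and apply Proposition 4.3 $t$ times. Each application turns a size $h$ into at most $\kappa/4+h/2$. The final size is at most $\kappa/2+2^{-t}h_0\le\kappa$, since $\nu\ge2^{-t/2}$ and $\sqrt k\le N$.

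Call the resulting scores $\rho_1,\dots,\rho_{2t+2}$. The pairs formed by a term and its score are independent.

**Step 2: polynomial multipliers.** For a function $\Theta$ on $\mathcal E$, let $\|\Theta\|_*$ be the total variation norm of the measure with Fourier transform $\Theta(\xi)\,\mathbb Ee^{\mathrm i\langle\xi,W\rangle}$. Multiplying $\Theta$ by a characteristic function does not increase this norm.

Put $p_j(\xi)=\operatorname{tr}(\xi^\top\xi)^j$ and give $p_j$ weight $j$. Let $P$ be a monomial in the $p_j$ of weight $l$, and let $v\in\mathbb R^N$. We claim that
$$\|P\|_*\le\kappa^l\quad(l\le t+1),\qquad\big\|P\cdot v^\top(\xi^\top\xi)^{t+1-l}v\big\|_*\le|v|^2\kappa^{t+1}\quad(l\le t).\tag{4}$$

Replace each occurrence of $\xi$ in $P$ by a separate variable, obtaining a $2l$-linear form $\Lambda$. The score identities give
$$P(\xi)\,\mathbb Ee^{\mathrm i\langle\xi,W\rangle}=(-1)^l\,\mathbb E\big[\Lambda(\rho_1,\dots,\rho_{2l})\,e^{\mathrm i\langle\xi,W\rangle}\big].$$
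Thus $\|P\|_*^2\le\mathbb E\Lambda(\rho_1,\dots,\rho_{2l})^2$.

By independence, this expectation is a complete contraction of the $2l$ covariance tensors $\mathbb E[(\rho_a)_{xy}(\rho_a)_{x'y'}]$. Every summed index joins two different tensors. By Cauchy–Schwarz, contracting two tensors over all their shared indices gives a tensor whose Hilbert–Schmidt norm is at most the product of their norms. Merging the tensors one at a time bounds the expectation by $\kappa^{2l}$. The second bound in (4) is proved in the same way, with four copies of $v$ as additional tensors.

**Step 3: a corrected interpolation.** Move the entries of the current parity, one at a time, from $b_i$ to $\hat b_i$. Only entries in $[0,1]$ move. Let $\Delta_j$ be the current $j$-th power sum minus its initial value.

The vectors $(\hat b_i^{\,j}-b_i^j)_{j\le t}$ have $\ell_\infty$ norm at most $1$, and by (3) so does their sum. Subtract their mean and apply (F3). This gives an order in which $|\Delta_j|\le2t+2\le4t$ throughout the motion. At the end $|\Delta_j|\le1$.

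The characteristic function of $\Pi(\sqrt x\,uv^\top)$ is $\chi_x(\xi)=\det(I+xR)^{-1/2}$, where $R=\xi^\top\xi$. Let $F_l$ be the part of weight $l$ in the formal series
$$\exp\Big(\sum_{j=1}^t\frac{(-1)^{j-1}\Delta_j\,p_j}{2j}\Big),$$
and put $F=F_0+\dots+F_t$. Write $|F_l|$ for the sum of the absolute coefficients of $F_l$ as a polynomial in the $p_j$. The numbers $|F_l|$ are bounded by the Taylor coefficients of $(1-y)^{-2t}$. Taking $y=\frac12$ gives $\sum_{l\le t}|F_l|\le8^t$.

When the moving entry has value $x$,
$$\partial_x\chi_x=-\tfrac12\chi_x\operatorname{tr}\big(R(I+xR)^{-1}\big),\qquad\partial_xF=\tfrac12\sum_{l=0}^tF_l\sum_{j=1}^{t-l}(-x)^{j-1}p_j.$$
The finite geometric series for $(I+xR)^{-1}$ cancels all terms of weight at most $t$, leaving
$$\begin{aligned}\partial_x(\chi_xF)&=-\tfrac12\sum_{l=0}^t(-x)^{t-l}F_l\,\chi_x\operatorname{tr}\big(R^{t+1-l}(I+xR)^{-1}\big)\\&=-\tfrac12\sum_{l=0}^t(-x)^{t-l}\,\mathbb E_{u,v}\big[F_l\,v^\top R^{t+1-l}v\;e^{\mathrm i\sqrt x\,u^\top\xi v}\big].\end{aligned}$$
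The second line uses $\mathbb E[vv^\top e^{-xv^\top Rv/2}]=\chi_x(I+xR)^{-1}$. Each exponential is the Fourier transform of a point mass. By (4) and $\mathbb E|v|^2=N$, we get $\|\partial_x(\chi_xF)\|_*\le N8^t\kappa^{t+1}$.

Let $Q_0$ and $Q_1$ be the products of the $\chi$'s over the current parity, before and after the phase. Initially $F=1$. Multiply the derivative by the characteristic functions of the stationary entries and integrate along the path, which has length at most $n$. This gives
$$\|Q_1F_{\rm end}-Q_0\|_*\le nN8^t\kappa^{t+1}\le\kappa.$$
At the end $|\Delta_j|\le1$, so (4) also gives $\|F_{\rm end}-1\|_*\le(1-\kappa)^{-1/2}-1\le\kappa$. Therefore $\|Q_1-Q_0\|_*\le2\kappa$, and the total variation distance for the phase is at most $\kappa$. ∎

## 9. Properties of the sampler

### 9.1. Estimating the transform

Let $\Omega_a=\{z\ne0:|\arg z|\le\pi-a/q\}$ and $d_b(z)=r_{1/|z|}(b)$. All test points lie in $\Omega_3$. For $\zeta\in\Omega_1$ and $x\ge0$,
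$$|1+\zeta x|\ge\max(1,|\zeta|x)/(2q).\tag{5}$$
If $z\in\Omega_2$, the disc of radius $|z|/(2q)$ around $z$ lies in $\Omega_1$. For $\zeta,\zeta'$ in this disc, (5) gives
$$\sum_i\Big|\frac{\zeta b_i}{1+\zeta b_i}\Big|\le4q\,d_b(z),\qquad|T_b(\zeta)-T_b(\zeta')|\le Cq^2d_b(z)\frac{|\zeta-\zeta'|}{|z|}.\tag{6}$$

**Lemma 9.1.** *Let $c$ list the eigenvalues of $S=M^{-1}\sum_ib_ig_ig_i^\top$, with independent standard Gaussian $g_i\in\mathbb R^M$. Then $\mathbb E\,r_\theta(c)\le r_\theta(b)$ for all $\theta$. If $z\in\Omega_2$, $d\ge\max(1,d_b(z))$ and $M\ge Cq^4d$, then $y=T_b(z)$ satisfies*
$$\mathbb E\big|T_c\big(z/(1-y/M)\big)-y\big|\le Cq^2\sqrt{d/M}.$$

*Proof.* Let $G$ have columns $g_i$. The nonzero entries of $c$ are the nonzero eigenvalues of $\operatorname{diag}(\sqrt b)\,G^\top G\operatorname{diag}(\sqrt b)/M$, whose mean is $\operatorname{diag}(b)$. The trace of a concave function of a symmetric matrix is concave. Jensen's inequality gives the first claim.

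Put $\zeta=z/(1-y/M)$ and $Q=(I+\zeta S)^{-1}$, so that $T_c(\zeta)=M-\operatorname{tr}Q$. By (6), $\zeta$ lies in the disc above. By (5), $\|Q\|\le2q$ and $\|\zeta SQ\|\le2q$.

*Variance.* The gradient of $\operatorname{tr}Q$ in $g_i$ is $-2\zeta b_iQ^2g_i/M$. Call $i$ light if $|\zeta|b_i\le1$, and heavy otherwise. The light indices contribute at most $Cq^4d/M$ to the expected squared gradient.

There are at most $2d$ heavy indices. Let $G_h$ consist of their columns, and split $S=S_h+S_l$ accordingly. The heavy gradients are the columns of
$$-2\zeta Q^2(S-S_l)\,G_h(G_h^\top G_h)^{-1}.$$
We have $\|\zeta Q^2(S-S_l)\|\le4q^2(1+\|\zeta S_l\|)$, and $S_l$ is independent of $G_h$. By (F2), $\mathbb E\|\zeta S_l\|^2\le C$ and $\mathbb E\operatorname{tr}(G_h^\top G_h)^{-1}\le Cd/M$. The Poincaré inequality yields
$$\operatorname{Var}(\operatorname{tr}Q)\le Cq^4d/M\le1.\tag{7}$$

*Mean.* Set $a_i=\zeta b_i\,g_i^\top Qg_i/M$ and $a_i'=\zeta b_i\,g_i^\top Q^2g_i/M$. Then $\sum_ia_i=T_c(\zeta)$. Since $b_ig_ig_i^\top/M\preceq S$, we have $|a_i|\le2q$ and $|a_i'|\le4q^2$. Integration by parts in $g_i$ gives
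$$\mathbb Ea_i=\frac{\zeta b_i}M\,\mathbb E\big[(1-a_i)\operatorname{tr}Q-a_i'\big].$$
Let $\bar y=\mathbb ET_c(\zeta)$ and $w=1-\bar y/M$. By (7),
$$(1+w\zeta b_i)\,\mathbb Ea_i=\zeta b_i\big(w+O(q^2/M)\big).$$
The first claim and (6) give $|\bar y|\le4qd$, so $w\zeta$ also lies in the disc. Dividing and summing over $i$ gives $|\bar y-T_b(w\zeta)|\le Cq^3d/M$. Since $y=T_b((1-y/M)\zeta)$, (6) implies
$$|\bar y-y|\le Cq^3d/M+(Cq^2d/M)\,|\bar y-y|.$$
Hence $|\bar y-y|\le Cq^3d/M$. Together with (7), this proves the lemma. ∎

**Lemma 9.2.** *Let $b$ be the spectrum of $A$, let $z\in\Omega_3$, $d\ge\max(1,d_b(z))$ and $0<p<1$. If $M\ge Cq^4d/p^3$, then $|\hat T(z)-T_b(z)|\le0.01$ with probability at least $1-4p$.*

*Proof.* Let $c$ be the spectrum of $GA/\sqrt M$. By rotation invariance, the passage from $b$ to $c$ is as in Lemma 9.1. Conditionally on $G$, so is the passage from $c$ to $s$. With probability at least $1-2p$, both $d_c(z)$ and $d_s(z)$ are at most $d/p$. Define
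$$y_0=T_b(z),\quad z_1=\frac z{1-y_0/M},\quad y_1=T_c(z_1),\quad y_2=T_s\Big(\frac{z_1}{1-y_1/M}\Big).$$
Apply Lemma 9.1 twice, the second time conditionally on $G$, on the event $d_c(z)\le d/p$. By Markov's inequality, $|y_1-y_0|$ and $|y_2-y_1|$ are at most $10^{-3}$ outside a further event of probability $2p$.

By (6), $\Phi$ is then a $\frac12$-Lipschitz map of its disc into itself, the disc contains $y_0$, and $|\Phi(y_0)-y_2|\le|y_1-y_0|$. Thus $|\Phi(y_0)-y_0|\le0.003$, and the fixed point is within $0.006$ of $y_0$. ∎

### 9.2. Proof of Proposition 3.1

Put $f=\|A\|_F^2$. Let $\mathcal T$ be the set of grid points $\tau\in[\eta^2f/(32m),32f]$ with $r_\tau(b)\le100m$. This set is deterministic and has $O(t^2/\varepsilon^2)$ test points in total.

Apply Lemma 9.2 with $d=100m$ and $p$ a small multiple of $\varepsilon^2/t^2$, as (2) permits. Each Gaussian multiplication also preserves the squared Frobenius norm in mean, with relative variance at most $2/M$. So with probability at least $0.995$, all these estimates have error at most $0.01$ and $f/2\le\|B\|_F^2\le2f$. We work on this event.

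**The scan.** We have $4f\le\tau_+\le32f$ and $r_{\tau_+}(b)\le1$. Note that $T_b(1/\tau)\le r_\tau(b)\le2T_b(1/\tau)$. If the scan passes a point $\tau\in\mathcal T$ without stopping, then $r_\tau(b)\le12m$ and $\tau>\nu/(2m)$. By induction, every visited point satisfies $r_\tau(b)\le24m$ and $\tau\ge\eta^2f/(8m)$.

Hence all grid points in $[\tau_*/4,\tau_+]$ belong to $\mathcal T$. The true spectrum is feasible in Step 3, so $|T_b-T_{\hat b}|\le0.02$ at their test points.

**Smooth counts.** Let $\mu=\sum_i\delta_{b_i}$ and $\hat\mu=\sum_i\delta_{\hat b_i}$. For $1\le j\le q$, partial fractions give
$$\varphi_{\tau,j}(x):=\frac{(x/\tau)^j}{1+(x/\tau)^q}=-\frac1q\sum_{\omega^q=-1}\omega^j\frac x{x-\omega\tau}.$$
Therefore, for grid points in $[\tau_*/4,\tau_+]$,
$$\Big|\int\varphi_{\tau,j}\,d(\mu-\hat\mu)\Big|\le0.02.\tag{8}$$
Put $\Psi_\tau=\varphi_{\tau,q}$ and $\psi=\Psi_{\tau_*}$. For $\Psi_\tau$, (8) also holds when $\tau>\tau_+$, because both spectra lie below $\tau_+/4$. For $\tau\ne\tau_*$,
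$$\psi\Psi_\tau=\frac{\tau^q\Psi_\tau-\tau_*^q\psi}{\tau^q-\tau_*^q}.$$
Since $e^{\gamma q}\ge2$, every grid point $\tau\ge\tau_*/4$ other than $\tau_*$ satisfies
$$\Big|\int\psi\Psi_\tau\,d(\mu-\hat\mu)\Big|\le0.06.\tag{9}$$

**Construction of $b'$.** Let $\mu^\circ=\psi\hat\mu+(1-\psi)\mu$. For any measure, abbreviate $\mu((x,\infty))$ to $\mu(x)$. Define
$$b_i'=\inf\{x\ge0:\mu^\circ(x)\le i-\tfrac12\}.$$
By (8), $\mu^\circ$ has total mass less than $n+\frac12$, so $b_i'=0$ for $i>n$. The counting measure $\mu'$ of $b'$ has the property that $\mu'(x)$ is a nearest integer to $\mu^\circ(x)$.

*Part 1.* For $x\le\tau_*/2$, (8) gives $|\mu^\circ(x)-\mu(x)|\le0.02+n2^{-q}$. Thus $\mu'(x)=\mu(x)$.

For $x>\tau_*/2$, choose a grid point $\tau\ne\tau_*$ in $[xe^\gamma,xe^{3\gamma}]$. Pointwise,
$$\mathbf 1_{(xe^{4\gamma},\infty)}-2^{-t}\le\Psi_\tau\le\mathbf 1_{(x,\infty)}+2^{-t}.$$
With (9), this gives $\mu^\circ(x)\ge\mu(xe^{4\gamma})-0.06-3n2^{-t}$. A grid point in $[xe^{-3\gamma},xe^{-\gamma}]$ gives the corresponding upper bound. Rounding yields
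$$\mu(xe^{4\gamma})\le\mu'(x)\le\mu(xe^{-4\gamma})\qquad(x>0),$$
which is Part 1.

*Part 2.* For $x\ge\theta=2\tau_*$ we have $|\mu^\circ(x)-\hat\mu(x)|\le n2^{-q}$, so $\mu'(x)=\hat\mu(x)$. The entries above $\theta$ therefore agree. For $j\le t$,
$$\sum_i\big((b_i')^j-\hat b_i^{\,j}\big)=\int_0^\theta jx^{j-1}\big(\mu'(x)-\hat\mu(x)\big)\,dx.$$
Replacing $\mu'$ by $\mu^\circ$ costs at most $\theta^j/2$ and gives $\int\min(x,\theta)^j(1-\psi)\,d(\mu-\hat\mu)$. This integrand differs from $\tau_*^j\varphi_{\tau_*,j}$ by at most $\theta^j2^{-q}$. By (8), the difference of power sums is at most $\theta^j(\frac12+0.02+2n2^{-q})\le\theta^j$ in absolute value.

*Part 3.* Since $\theta\le2\tau_+\le32\|B\|_F^2$, we have $\nu/\theta\ge\eta^2/32\ge2^{-t/2}$. If $\tau_*\le\nu/(2m)$, then $\nu\ge m\theta$. Otherwise the scan stopped with $r_{\tau_*}(b)\ge4m$, and $r_\theta(b')\ge2me^{-4\gamma}\ge m$. ∎

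## 10. Streaming analysis

Put $\ell=N^3$ and $R=N^8$. Let $X_1,\dots,X_\ell$ be independent $N\times N$ matrices with independent centered Gaussian entries of variance $R^2$. Given a real matrix $Y$ independent of these, feed the algorithm the blocks
$$\lfloor X_1\rceil,\ \dots,\ \lfloor X_\ell\rceil,\ \Big\lfloor Y-\sum_iX_i\Big\rceil,$$
where $\lfloor\cdot\rceil$ rounds each entry. Call its answer $\mathrm{out}(Y)$. On inadmissible streams, extend the algorithm's transitions arbitrarily.

The final matrix differs from $Y$ by at most $N^3$ in each entry. If $\mathbb E\|Y\|_F\le N^7$, the stream is admissible except with probability $O(N^{-3})$. Recall that $N\ge2\cdot10^6$.

**Lemma 10.1.** *If $\mathbb E\|Y\|_F$ and $\mathbb E\|Y'\|_F$ are at most $N^7$, then*
$$d_{TV}(\mathrm{out}(Y),\mathrm{out}(Y'))\le\sup_{\operatorname{rank}L\le24S}d_{TV}(LY,LY')+0.01.$$

*Proof.* Fix the algorithm's random bits. Let $\pi$ list its states after each of the first $\ell$ blocks. This list is independent of $Y$. Outside an event of probability $2^{-S\ell}$, it satisfies $\mathbb P(\pi)\ge2^{-2S\ell}$. Fix such a $\pi$.

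The event defining $\pi$ is a product set $E_1\times\dots\times E_\ell$. Conditionally on it, the $X_i$ are independent, with densities $f_i$ and characteristic functions $\hat f_i$. Let
$$\Gamma=\Big\{\xi:\sum_i|\hat f_i(\xi)|\ge\ell/2\Big\}.$$

Suppose $\xi_1,\dots,\xi_h\in\Gamma$, each at distance at least $2/R$ from the span of its predecessors. Choose unimodular $c_{ia}$ with $c_{ia}\hat f_i(\xi_a)\ge0$, and set $U=\sum_{i,a}\operatorname{Re}(c_{ia}e^{\mathrm i\langle\xi_a,X_i\rangle})$. Then $\mathbb E[U\mid\pi]\ge h\ell/2$.

Under the unconditioned law, $\langle\xi_a,X_i\rangle$ is Gaussian with variance at least $4$ given the preceding inner products. So each summand of $U$ has conditional mean at most $e^{-2}$. Jensen's inequality and Hoeffding's lemma give
$$2^{-2S\ell}e^{h\ell/8}\le\mathbb Ee^{U/4}\le\exp\big(h\ell(e^{-2}/4+1/32)\big).$$
Thus $h\le24S$. A maximal such sequence spans a subspace $V$ of dimension at most $24S$, and $\Gamma$ lies within $2/R$ of $V$.

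Fix a set of answers. Let $\phi(z)$ indicate that $z\in[-N^{10},N^{10}]^{N^2}$ and that the final block $\lfloor z\rceil$ leads from the last state of $\pi$ to an answer in that set. Put $g=\phi*f_1*\dots*f_\ell$. Let $g_\Gamma$ be its Fourier inversion integral restricted to $\Gamma$.

Outside $\Gamma$, the arithmetic–geometric mean inequality gives $\prod_i|\hat f_i|\le2^{-\ell}$. At least two of the sets $E_i$ have probability at least $2^{-4S}$, and for those $\|f_i\|_2^2\le\|f_i\|_\infty\le2^{4S}$. Plancherel and Cauchy–Schwarz yield
$$\|g-g_\Gamma\|_\infty\le(2N^{10})^{N^2/2}\,2^{2S-\ell/2}\le1/N.$$

Along a line orthogonal to $V$, the function $g_\Gamma$ is bounded by $2$ and has frequencies in $[-2/R,2/R]$. Bernstein's inequality says that a bounded function with frequencies in $[-a,a]$ has derivative at most $a$ times its supremum. Hence
$$|g(Y)-g(\Pi_VY)|\le4\|Y\|_F/R+2/N,$$
and likewise for $Y'$. Since $0\le g\le1$,
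$$|\mathbb Eg(Y)-\mathbb Eg(Y')|\le d_{TV}(\Pi_VY,\Pi_VY')+12/N.$$
Average over $\pi$ and the random bits. Then add the probabilities of an exceptional $\pi$ and of leaving the cube. ∎

*Proof of Corollary 5.3.* Assume $A\ne0$ and set $\lambda=N^6/\|B\|_F$. The decoder returns $\mathrm{out}(\lambda\hat A)/(\lambda(1-3\varepsilon))$.

Given $B$, both $\mathbb E\|\hat A\|_F^2$ and $\mathbb E\|A'\|_F^2$ are at most $(4n+1)\|B\|_F^2$. So Lemma 10.1 applies to $\lambda\hat A$ and $\lambda A'$. By Theorem 4.1, the laws of the two answers differ by at most $0.02$.

Suppose $A'$ is close to $A$ and $\|B\|_F^2\le2\|A\|_F^2$. Then $\lambda\mathcal N(A)\ge N^6\mathcal N(E_{11})/\sqrt{2n}$, while the rounding error has norm at most $N^5\mathcal N(E_{11})$. The final matrix of the stream for $\lambda A'$ therefore has norm $(1\pm3\varepsilon)\lambda\mathcal N(A)$.

The decoder succeeds with probability at least $0.75-0.05>2/3$, and its approximation ratio is at most $D(1+3\varepsilon)/(1-3\varepsilon)\le(1+9\varepsilon)D$. ∎

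## References

[1] A. Andoni and H. L. Nguyễn. Eigenvalues of a matrix in the streaming model. SODA, 2013.

[2] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer and L. F. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.

[3] A. D'Aristotile, P. Diaconis and C. M. Newman. Brownian motion and the classical groups. IMS Lecture Notes Monogr. Ser. 41, 2003.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[5] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36, 2008.

[6] B. Georgiev, L. Franken, M. Mukherjee and G. Arvanitidis. On the impact of stable ranks in deep nets. arXiv:2110.02333, 2021.

[7] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.

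[8] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[9] K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.

[10] C. Jiang, Y. Liu and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[11] Y. Li, H. L. Nguyễn and D. P. Woodruff. On approximating matrix norms in data streams. *SIAM J. Comput.* 48, 2019. Preliminary version in SODA 2014.

[12] Y. Li, H. L. Nguyễn and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[13] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. APPROX/RANDOM, 2016.

[14] Y. Li and D. P. Woodruff. Embeddings of Schatten norms with applications to data streams. ICALP, 2017.

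[15] X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54, 2008.

[16] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
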